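\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Cp}{Cap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Maurey's Rate Holds for Every Compact Convex Set,\\ up to a Linear Part}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maurey's lemma links the $\ell_1$ norm to sparsity, and it gives sparse aggregation its oracle inequalities in terms of that norm. We show that the resulting rate holds for every compact convex set $K\subset\R^n$ once a linear part is removed. Suppose that the minimax risk over $K$ in standard Gaussian noise is $k$. After one subspace of dimension $O(k)$ is projected out, the minimax risk over $\eps K$ is $O(k\eps\sqrt{\log(e/\eps)})$ for all $0<\eps\le1$, and the entropy of $K$ at radius $O(t\sqrt k)$ is $O(k\log(et)/t^2)$ for all $t\ge1$. The constants are universal and the logarithms cannot be improved. This is a dimension-free counterpart of the optimal regular $M$-ellipsoid theorem of Paouris and Pathak. We then show that one fixed set function serves every norm and every design, provided that the dictionary may consist of linear combinations of the covariates. With Gaussian noise of known variance $\sigma^2$, the resulting structured sparse aggregate is minimax over all balls of the norm, up to a universal factor and an additive $O(\sigma^2)$. The dictionary also satisfies a Maurey lemma with leading constant one, whose remainder is optimal in the same sense. These dictionaries can be exponentially large, and we make no computational claim.
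\end{abstract}

\section{Introduction}

In high dimensional linear regression, there are two common ways to use prior information. One is to constrain the coefficients to a ball of a convex norm. The other is to fit least squares on many small sets of covariates, and then to select or average the fits. For the $\ell_1$ norm, the two are tied together by Maurey's lemma (Pisier, 1981). If the columns of the $n\times M$ design $\X$ have length at most one, then for every $f\in\R^n$, every $\beta\in\R^M$ and every integer $s\ge1$,
\begin{align}\label{maurey}
\min_{\|\beta'\|_0\le s}\|f-\X\beta'\|^2\le\|f-\X\beta\|^2+\frac{\|\beta\|_1^2}{s}.
\end{align}
Rigollet and Tsybakov (2011) used this to show that an average of least squares fits competes with the whole $\ell_1$ ball of radius $a$. In unit noise, and up to an additive logarithm, the cost is of order
\begin{align}\label{rate}
a\sqrt{\log(1+eM/a)}.
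\end{align}
We call this Maurey's rate. Percival (2011) carried the method over to structured sparsity, where the number of covariates is replaced by a set function. In his Appendix~B.4, he observed that further progress needs a general form of \eqref{maurey}, pairing set functions with convex norms, and he left this open.

We approach the question from the side of the norm. Does an arbitrary convex constraint obey Maurey's rate? Is it always matched by a sparsity structure?

As an example, consider a very large ball in a $k$-dimensional subspace. Its minimax risk is about $k$, and this remains true after we shrink the ball by a factor $\eps$. In contrast, \eqref{rate} with $M=k$ and $a=\eps k$ is of order $k\eps\sqrt{\log(e/\eps)}$. Linear models therefore violate Maurey's rate. Our main result is that they are the only obstruction. Given any compact convex set with minimax risk $k$, we can project out $O(k)$ dimensions so that what remains obeys the bound for an $\ell_1$ ball on $k$ covariates, at all smaller scales at once.

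Two lines of earlier work are closest. In statistics, least squares fits on subspaces, with or without selection, are known to be rate optimal for particular convex classes. These include quadratically convex orthosymmetric sets (Donoho, Liu and MacGibbon, 1990) and many $\ell_p$ bodies (Birg\'e and Massart, 2001). Neykov (2026) gives near-optimal estimators for balls of permutation and sign invariant norms. For a general convex set, the minimax rate is determined by local entropy (Neykov, 2022). Global entropy, as used by Yang and Barron (1999), determines the minimax redundancy instead (Mourtada, 2023). These characterizations give the value of the risk, but they do not produce linear models that attain it.

In convex geometry, Milman (1986) showed that a symmetric convex body in $\R^n$ is covered by $e^{O(n)}$ translates of an ellipsoid of the same volume. Pisier (1989) showed that, for each $\alpha<2$, the ellipsoid can be chosen so that dilating it by $t$ reduces the exponent to $O_\alpha(n/t^\alpha)$. Paouris and Pathak (2026) obtained the optimal exponent $O(n\log(et)/t^2)$, for general bodies and also for their polars. These results are normalized by volume and by the ambient dimension $n$. In our problem the Euclidean metric is prescribed, and $n$ can be arbitrarily larger than $k$. We obtain the optimal exponent with $k$ in place of $n$.

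We first review sparsity pattern aggregation in Section~\ref{review}. In Section~\ref{structure} we define a set function that does not depend on the norm or the design. We state the results in Section~\ref{theory}, give applications in Section~\ref{applications}, and conclude in Section~\ref{conclusion}. The proofs are in the appendix.

\section{Sparsity Pattern Aggregation}\label{review}

\subsection{Settings}

We observe $y=\mu+\sigma\xi$, where $\xi\sim N(0,\Id_n)$, the variance $\sigma^2$ is known, and $\mu\in\R^n$ is arbitrary. We write $\|\cdot\|$ for the Euclidean norm, without a factor $1/n$, and $\B$ for its unit ball. The letters $C$ and $c$ denote positive universal constants that may change from line to line. A contraction is a linear map of operator norm at most one. Given a subspace $E$, we write $P$ for the orthogonal projection onto $E^\perp$. Convex sets are assumed nonempty.

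For a compact set $K$, the minimax risk in unit noise is
\begin{align*}
R(K):=\inf_{\widehat\mu}\sup_{\mu\in K}\E\|\widehat\mu(\mu+\xi)-\mu\|^2.
\end{align*}
At noise level $\sigma$, the minimax risk is $\sigma^2R(K/\sigma)$. Let $\mathcal N(K,r)$ be the least number of balls of radius $r$, with centers in $K$, that cover $K$. Let $w(K):=\E\sup_{\theta\in K}\ip\xi\theta$ be the Gaussian width. When $K$ is also convex and symmetric, meaning $K=-K$, we use the localized width
\begin{align*}
W(K):=\E\sup_{\theta\in K}\left\{2\ip\xi\theta-\|\theta\|^2\right\}.
\end{align*}
This is the amount of pure noise that $K$ can fit. It governs constrained least squares; see Chatterjee (2014) and Pathak and Zhivotovskiy (2026). In particular, for $\mu\in K$ the error $v\in2K$ of that estimator satisfies $\|v\|^2\le\ip\xi v$, so that
\begin{align}\label{RW}
R(K)\le W(2K)\le2W(K).
\end{align}
There is no reverse inequality: $R(\B)\le1$, while $W(\B)$ is of order $\sqrt n$.

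\subsection{The Aggregate Estimator}

Let $\{V_J\}$ be a finite family of subspaces, with orthogonal projections $\Pi_J$ and prior probabilities $\pi_J$. The aggregate estimator $\widehat\mu$ averages the least squares fits $\Pi_Jy$, with weights proportional to
\begin{align*}
\pi_J\exp\left(-\frac{\|y-\Pi_Jy\|^2}{4\sigma^2}-\frac{\dim V_J}{2}\right).
\end{align*}
Leung and Barron (2006) proved that, for every $\mu$,
\begin{align}\label{LB}
\E\|\widehat\mu-\mu\|^2\le\min_J\left\{\dist(\mu,V_J)^2+\sigma^2\dim V_J+4\sigma^2\log(1/\pi_J)\right\}.
\end{align}
In sparsity pattern aggregation, we have a dictionary $z_1,\ldots,z_m\in\R^n$. The index $J$ ranges over the subsets of $\{1,\ldots,m\}$, and $V_J$ is the span of $\{z_j:j\in J\}$.

\section{A Universal Structure}\label{structure}

Call a set function $F$ \emph{admissible} if $F(J)\ge|J|$ for all $J$ and $\sum_Je^{-2F(J)}\le2$. For such a function, let $\widehat\mu_F$ be the aggregate with prior $\pi_J\propto e^{-2F(J)}$. By \eqref{LB},
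\begin{align}\label{LBF}
\E\|\widehat\mu_F-\mu\|^2\le\min_J\left\{\dist(\mu,V_J)^2+9\sigma^2F(J)\right\}+3\sigma^2.
\end{align}
We use the following choice throughout:
\begin{align*}
F_*(J):=\min_{d=0,1,2,\ldots}\Big\{d+\sum_{j\in J,\ j>d}\log(ej)\Big\}.
\end{align*}
It combines two of the structures considered by Percival (2011).
\begin{itemize}
\item \textbf{Hierarchy.} An initial segment of the dictionary may be used, at a price of one for each element of the segment.
\item \textbf{Covariate Weighting.} Any later element may be used by itself, at a price logarithmic in its position.
\end{itemize}
The function $F_*$ is admissible. Indeed, $F_*(J)\ge|J|$, and
\begin{align*}
\sum_Je^{-2F_*(J)}\le\sum_{d\ge0}(2e^{-2})^d\prod_{j\ge1}\left(1+(ej)^{-2}\right)<2.
\end{align*}

\section{Theoretical Properties}\label{theory}

\subsection{Maurey's Rate for Convex Sets}

\begin{thm}\label{main}
Let $K\subset\R^n$ be compact and convex, and let $k>0$.
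\begin{enumerate}
\item[(a)] If $R(K)\le k$, there is a subspace $E$ with $\dim E\le Ck$ such that
\begin{align*}
R(\eps PK)\le Ck\,\eps\sqrt{\log(e/\eps)}\qquad\mbox{for all }0<\eps\le1.
\end{align*}
\item[(b)] If $K$ is symmetric and $W(K)\le k$, there is a subspace $E$ with $\dim E\le Ck$ such that
\begin{align*}
W(\eps PK)\le Ck\,\eps\sqrt{\log(e/\eps)}\qquad\mbox{for all }0<\eps\le1.
\end{align*}
\end{enumerate}
\end{thm}

Part (a) has the following consequence for approximation. The second bound has the same dependence on $s$ as \eqref{maurey}, apart from a logarithm, with $s$ now a description length.

\begin{prp}\label{cover}
Let $K$, $k$ and $E$ be as in Theorem~\ref{main}(a). Then
\begin{align*}
\log\mathcal N(PK,Ct\sqrt k)\le Ck\,\frac{\log(et)}{t^2}\qquad\mbox{for all }t\ge1.
\end{align*}
Consequently, for each $0<s\le k$ there is a set $\mathcal T$ of at most $e^s$ points with
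\begin{align*}
\sup_{\theta\in K}\dist(\theta,E+\mathcal T)^2\le C\,\frac{k^2}{s}\log\frac{ek}{s}.
\end{align*}
\end{prp}

The $\ell_1$ ball is extremal, whatever constant we allow in the dimension of $E$.

\begin{prp}\label{sharp}
For every $A\ge1$ there is $c_A>0$ with the following property. For arbitrarily small $\eps>0$, there is a multiple $K\neq\{0\}$ of an $\ell_1$ ball such that every subspace $E$ with $\dim E\le A\,W(K)$ satisfies
\begin{align*}
R(\eps PK)\ge c_AW(K)\,\eps\sqrt{\log(e/\eps)}.
\end{align*}
Hence the logarithms in both parts of Theorem~\ref{main}, and in the entropy bound of Proposition~\ref{cover}, cannot be replaced by functions of smaller order.
\end{prp}

\subsection{A Maurey Lemma for Every Norm}

Let $\Omega$ be a norm on $\R^M$, and let $\X$ be any $n\times M$ matrix. For $a\ge0$, define
\begin{align*}
K_a:=\{\X\beta:\Omega(\beta)\le a\}.
\end{align*}

\begin{thm}\label{dictionary}
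For every $\Omega$ and $\X$, there is a finite dictionary in the column space of $\X$ with the following properties. For all $\sigma>0$, $\beta\in\R^M$ and $f\in\R^n$, and with $a=\Omega(\beta)/\sigma$,
\begin{align}
\min_J\left\{\dist(\X\beta,V_J)^2+9\sigma^2F_*(J)\right\}&\le C\sigma^2\{R(K_a)+1\},\label{M1}\\
\min_J\left\{\dist(f,V_J)^2+9\sigma^2F_*(J)\right\}&\le\|f-\X\beta\|^2+C\sigma^2\{W(K_a)+1\}.\label{M2}
\end{align}
Consequently, for all $\mu\in\R^n$ and all $\beta$, the aggregate on this dictionary satisfies both
\begin{align}
\E\|\widehat\mu_{F_*}-\mu\|^2&\le2\|\X\beta-\mu\|^2+C\sigma^2\{R(K_a)+1\},\label{O1}\\
\E\|\widehat\mu_{F_*}-\mu\|^2&\le\|\X\beta-\mu\|^2+C\sigma^2\{W(K_a)+1\}.\label{O2}
\end{align}
\end{thm}

By \eqref{O1}, one estimator is minimax over all balls of $\Omega$ on the given design, up to a universal factor and an additive $C\sigma^2$. The next result shows that no other dictionary or admissible set function improves \eqref{M1} or \eqref{M2} by more than constants, even if it is chosen for a single radius. By scaling, it suffices to take $\sigma=1$.

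\begin{prp}\label{converse}
For every $\Omega$, $\X$ and $a$, every finite dictionary and every admissible $F$,
\begin{align*}
\sup_{\theta\in K_a}\min_J\left\{\dist(\theta,V_J)^2+9F(J)\right\}&\ge R(K_a)-3,\\
\sup_{f\in\R^n}\Big[\min_J\left\{\dist(f,V_J)^2+9F(J)\right\}-\dist(f,K_a)^2\Big]&\ge\tfrac34W(K_a)-3.
\end{align*}
\end{prp}

\subsection{Discussion of the Results}

Inequality \eqref{M2} is a Maurey lemma in the penalized form that is needed for aggregation; compare Lemma~4 of Percival (2011). Together with Proposition~\ref{converse}, it identifies the best remainder for each norm and each design. We do not claim such a lemma for a prescribed set function on the original covariates. The freedom to choose the dictionary is necessary. For example, let $\X=\Id_n$, and let $K_1$ be a thin neighborhood of the segment joining $\pm(1,\ldots,1)$. Then $W(K_1)\le2$, while every set $J$ of original covariates gives $\dist((1,\ldots,1),V_J)^2+|J|=n$.

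Convexity is also necessary. Let $K$ consist of the $1$-sparse vectors in a very large ball of $\R^n$. Then $R(K)\le C\log(en)$ by \eqref{LB}. However, $\eps PK$ contains a long segment for every proper subspace $E$, so its risk stays above a constant.

The proof of Theorem~\ref{main} uses two ideas from convex geometry. We contract $K$ until a certain matrix is nearly isotropic, as in the position of Bobkov (2011). We then run a martingale for a time of order $1/\log(e/\eps)$ and discard its few exceptional eigenvalues, following Eldan and Lehec (2014) and, most closely, Paouris and Pathak (2026). These methods work with support functions, and so they measure Gaussian widths. They do not by themselves give part (a), since $W(K)$ can be arbitrarily larger than $R(K)$. The main new step is to replace the support function by a sum of damped log-Laplace transforms of priors on $K-K$. The gradient of this sum is the mean of a random vector that carries little information about the noise. This lets us bound the relevant trace by $R(K)$.

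\section{Applications}\label{applications}

\subsection{The Number of Least Squares Fits}

Let $K$ be compact and convex, let $\sigma=1$, and let $k=\max\{R(K),1\}$. Fix $1\le s\le k$, and take $\mathcal T$ from Proposition~\ref{cover}. Aggregate the subspaces $E+\R u$, for $u\in\mathcal T$, with a uniform prior. By \eqref{LB}, this average of at most $e^s$ least squares fits has risk at most
\begin{align*}
Ck\cdot\frac ks\log\frac{ek}s
\end{align*}
over $K$. Thus, cutting the number of fits from $e^k$ to $e^{\eta k}$ costs at most a factor $C\eta^{-1}\log(e/\eta)$ relative to $k$. All of these models share the subspace $E$, which does not depend on $s$.

\subsection{Entropy Numbers}

Let $e_j(K)$ be the least $r$ with $\mathcal N(K,r)\le e^j$. For every compact convex $K$ and every $k\ge1$, there is a subspace $E$ with $\dim E\le Ck$ such that
\begin{align*}
e_j(PK)\le C\,e_k(K)\sqrt{\frac kj\log\frac{ek}j}\qquad\mbox{for all }1\le j\le k.
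\end{align*}
This is trivial when $K$ is a point. Otherwise, scale $K$ so that $e_k(K)=\sqrt k$. Applying \eqref{LB} to the spans of the individual centers gives $R(K)\le6k$, and the claim follows from Proposition~\ref{cover}. Bounds of this form are classical for convex hulls of finitely many vectors (Carl and Pajor, 1988). Here there is no assumption on the extreme points of $K$ or on its dimension.

\subsection{Overlapping Groups}

Let $\mathcal G$ be any collection of groups that covers the covariates. Let $\Omega(\beta)$ be the least value of $\sum_g\|v_g\|$ over decompositions $\beta=\sum_gv_g$ with $v_g$ supported on $g$. Write $\X_g$ for the columns in the group $g$. Gaussian concentration gives
\begin{align*}
W(K_a)\le2a\,\E\max_g\|\X_g^T\xi\|\le2a\Big(\max_g\|\X_g\|_F+\max_g\|\X_g\|_{\mathrm{op}}\sqrt{2\log|\mathcal G|}\Big).
\end{align*}
We also have $W(K_a)\le\rank\X$. So \eqref{O2} gives an explicit bound with no condition on the sizes or the overlaps of the groups. On designs where these estimates are loose, \eqref{O1} still gives the minimax rate, up to the additive $C\sigma^2$.

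\section{Conclusion}\label{conclusion}

We showed that every compact convex set obeys Maurey's rate after a linear part is removed, and that the dimension of this part is at most a constant times the minimax risk. We also showed that hierarchy and covariate weighting suffice for aggregated least squares to match any convex norm on any design, given a suitable dictionary.

Several challenges remain. Our subspace comes from a fixed point theorem, and our dictionaries can be exponentially large, so the results do not give a practical algorithm. The constants are large, and we have not tried to optimize them. Finally, the proofs use Gaussian noise throughout, and the estimator uses its variance.

\appendix
\section{Proofs and Theoretical Framework}

\subsection{Information and Risk}

A \emph{prior} on $K$ is a random vector $U$ taking finitely many values, all in $K$. With $\xi$ independent of $U$, write
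\begin{align*}
I(U):=I(U;U+\xi),\qquad\mmse(U):=\E\|U-\E[U\mid U+\xi]\|^2,
\end{align*}
where $I(\cdot\,;\cdot)$ is mutual information. Let $\Cp(K)$ be the supremum of $I(U)$ over priors on $K$. We use the following standard facts.

By the minimax theorem, $R(K)$ is the supremum of $\mmse(U)$ over priors on the compact set $K$. The function $s\mapsto\mmse(sU)/s^2$ is nonincreasing, and Guo, Shamai and Verd\'u (2005) proved that
\begin{align}\label{immse}
\frac{d}{ds}I(sU)=\frac{\mmse(sU)}s.
\end{align}
In particular, $I(U)\le\E\|U-u\|^2/2$ for every fixed $u$. If $K$ is convex and $s\le1$, then $sK$ has a translate inside $K$. Therefore, for convex $K$ and all $s\ge0$,
\begin{align}\label{scale}
R(sK)\le\max(1,s^2)R(K).
\end{align}
For independent priors $U$ and $V$, the chain rule gives
\begin{align}\label{chain}
I(U+V)-I(V)=I(U;U+V+\xi)\ge0.
\end{align}
Finally, suppose that a random vector $Q$ satisfies $\E e^{\ip zQ}\le e^{b^2\|z\|^2/2}$ for all $z$. For any square integrable $Z$ and any $s>0$, the Donsker--Varadhan formula gives $\E[s\ip ZQ-s^2b^2\|Z\|^2/2]\le I(Z;Q)$. Optimizing over $s$ yields
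\begin{align}\label{DV}
\E\ip ZQ\le b\sqrt{2I(Z;Q)\,\E\|Z\|^2}.
\end{align}

Our first lemma uses the calculus of entropies of sums; see Madiman (2008).

\begin{lem}\label{contraction}
If $K$ is compact and convex and $T$ is a contraction, then
\begin{align*}
R(TK)\le R(T(K-K))\le33R(K).
\end{align*}
\end{lem}

\begin{proof}
Put $L=T(K-K)$. It contains a translate of $TK$, which gives the first inequality. Let $U$ and $V$ be independent priors on $L$. By \eqref{chain} and data processing,
\begin{align*}
I(U+V)-I(V)\ge I((U+V)/2)-I(V/2)\ge I(U/2)-I(V/2).
\end{align*}
By \eqref{immse}, $I(V)-I(V/2)\ge\frac38\mmse(V)$. Taking suprema over $U$ and $V$, we get
\begin{align}\label{incr}
\tfrac38R(L)\le\Cp(2L)-\Cp(L/2).
\end{align}

Any prior on $2L$ can be written as $TU$ with $U=U_1-U_2$, where $U_1$ and $U_2$ are possibly dependent priors on $2K$. Let $V_1$ and $V_2$ be i.i.d.\ priors on $K/2$, independent of $(U_1,U_2)$. Put $V=V_1-V_2$ and $Y_i=\sqrt2(U_i+V_i)+\xi_i$, with independent noises. Then $(Y_1-Y_2)/\sqrt2$ equals $U+V$ plus standard noise. Applying $T$ and adding further Gaussian noise gives $TU+TV$ plus standard noise. The two channels $U_i\mapsto Y_i$ are independent, so
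\begin{align*}
I(TU)-\Cp(L/2)&\le I(TU+TV)-I(TV)\le I(U_1,U_2;Y_1,Y_2)\\
&\le I(U_1;Y_1)+I(U_2;Y_2)\le2\left\{\Cp(5K/\sqrt2)-I(\sqrt2V_1)\right\}.
\end{align*}
Optimize over the priors and apply \eqref{immse} and \eqref{scale}. This gives
\begin{align*}
\Cp(2L)-\Cp(L/2)\le2R(K)\int_{1/\sqrt2}^{5/\sqrt2}\frac{\max(1,s^2)}s\,ds\le12.2\,R(K).
\end{align*}
The result follows from \eqref{incr}.
\end{proof}

The next two lemmas translate between Bayes risk and couplings with the noise.

\begin{lem}\label{tocoupling}
Let $U$ be a prior with $\mmse(U)=r$, and let $G$ be an independent standard Gaussian vector. Given $Y=U+G$, draw $U'$ from the posterior, conditionally independently of $U$. Then $Z=U'-U$ satisfies
\begin{align*}
\E Z=0,\qquad\E\|Z\|^2=2r,\qquad\E\ip ZG=r,\qquad I(Z;G)\le r.
\end{align*}
\end{lem}

\begin{proof}
The first two identities hold because $U$ and $U'$ are i.i.d.\ given $Y$. The vector $G-Z=Y-U'$ has the same law as $G$, and expanding its squared norm gives the third. Next,
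\begin{align*}
I(Z;G)\le I(U,U';G)=I(U';Y\mid U)=I(U';Y)-I(U';U)=I(U)-I(U;U').
\end{align*}
With a fresh noise vector $\xi$, we also have
\begin{align*}
I(U)\le I(U;U')+I(U;U+\xi\mid U')\le I(U;U')+\tfrac12\E\|Z\|^2.
\end{align*}
Combining the two displays gives $I(Z;G)\le r$.
\end{proof}

\begin{lem}\label{torisk}
Let $N$ be a discrete random variable independent of $\xi$. Let $S$ be a random vector that takes finitely many values for each value of $N$. Suppose that, for some $\kappa>0$ and $A\ge1$,
\begin{align*}
\E\ip S\xi\ge\kappa,\qquad\E\|S\|^2\le A\kappa,\qquad I(S,N;\xi)\le A\kappa.
\end{align*}
Then $\E\mmse(S/(2A)\mid N)\ge\kappa/(32A^3)$, where $\mmse(\cdot\mid N)$ is computed under the conditional law given $N$.
\end{lem}

\begin{proof}
Put $s=1/(2A)$. Let $Y=sS+\xi'$ with fresh noise $\xi'$, and let $\widehat S=\E[S\mid Y,N]$. Then
\begin{align*}
I(\widehat S;\xi)\le I(Y;\xi\mid N)\le I(Y;S\mid N)\le\tfrac12s^2\E\|S\|^2.
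\end{align*}
By \eqref{DV}, $\E\ip{\widehat S}\xi\le s\E\|S\|^2\le\kappa/2$. The vector $S-\widehat S$ is a function of $(S,N,\xi')$, so $I(S-\widehat S;\xi)\le A\kappa$. Applying \eqref{DV} again,
\begin{align*}
\kappa/2\le\E\ip{S-\widehat S}\xi\le\sqrt{2A\kappa\,\E\|S-\widehat S\|^2}.
\end{align*}
Hence $s^2\E\|S-\widehat S\|^2\ge\kappa/(32A^3)$, which is the claim.
\end{proof}

\subsection{Lemmas for Proximal Maps}

Call $g:\R^n\to\R^n$ \emph{proximal} if it is the gradient of a convex function and is $1$-Lipschitz. Its Jacobian $\nabla g$ exists almost everywhere, is symmetric, and satisfies $0\preceq\nabla g\preceq\Id$. For such a map, Gaussian integration by parts lets us define
\begin{align*}
H:=\E\nabla g(\xi)=\E[g(\xi)\xi^T],\qquad\kappa:=\tr H=\E\ip{g(\xi)}\xi.
\end{align*}

\begin{lem}\label{split}
Let $g$ be proximal with $H\preceq\Id/32$. Let $p\ge1$ be an integer, let $\rho=(32p)^{-1/2}$, and let $B$ be a standard Brownian motion in $\R^n$. Then
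\begin{align*}
\E[g(B_1)\mid B_{\rho^2}]-\E g(B_1)=\rho(Q_1+Q_2),
\end{align*}
where $Q_1$ and $Q_2$ are functions of $B$ such that
\begin{align*}
\E\phi(8Q_1)\le\E\phi(\xi)\ \mbox{ for every convex }\phi,\qquad\E\|Q_2\|^2\le2^{1-p}\kappa.
\end{align*}
\end{lem}

\begin{proof}
For $s\le1/2$, let $H_s=\E[\nabla g(B_1)\mid B_s]$. This is a bounded matrix martingale, with $dH_s=\sum_i\Gamma_{i,s}\,dB_{i,s}$ and
\begin{align*}
\Gamma_{i,s}=(1-s)^{-1/2}\,\E_\xi\left[\xi_i\,\nabla g(B_s+\sqrt{1-s}\,\xi)\right].
\end{align*}
The coordinates $\xi_i$ are orthonormal in $L^2$. Bessel's inequality therefore gives, for every $v$,
\begin{align*}
\sum_i\|\Gamma_{i,s}v\|^2\le2\,\E\left[\|\nabla g(B_1)v\|^2\mid B_s\right]\le2\ip v{H_sv}.
\end{align*}
That is, $\sum_i\Gamma_{i,s}^2\preceq2H_s$.

Let $m_q(s)=\E\tr H_s^q$, so that $m_1(s)=\kappa$. For symmetric $\Gamma$ and integers $a,b\ge0$, we have $\tr(H_s^a\Gamma H_s^b\Gamma)\le\tr(H_s^{a+b}\Gamma^2)$. This follows by diagonalizing $H_s$ and using $u^av^b+u^bv^a\le u^{a+b}+v^{a+b}$ for $u,v\ge0$. By It\^o's formula, for integers $q\ge2$,
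\begin{align*}
m_q'(s)=\frac q2\sum_i\sum_{a+b=q-2}\E\tr(H_s^a\Gamma_{i,s}H_s^b\Gamma_{i,s})\le q(q-1)\,m_{q-1}(s).
\end{align*}
Since $m_q(0)\le32^{1-q}\kappa$, induction on $q$ gives $m_q(s)\le\kappa(1/32+qs)^{q-1}$. In particular, $m_p(s)\le16^{1-p}\kappa$ for $s\le\rho^2$. On $[0,1]$ we have $(u-1/8)_+^2\le8^{p-1}u^p$. Hence
\begin{align}\label{tail}
\E\tr(H_s-\Id/8)_+^2\le2^{1-p}\kappa\qquad\mbox{for }s\le\rho^2.
\end{align}

The left side of the claimed identity equals $\int_0^{\rho^2}H_s\,dB_s$. Put $H_s^+=(H_s-\Id/8)_+$ and $H_s^-=H_s-H_s^+$, and define
\begin{align*}
Q_1=\frac1\rho\int_0^{\rho^2}H_s^-\,dB_s,\qquad Q_2=\frac1\rho\int_0^{\rho^2}H_s^+\,dB_s.
\end{align*}
The bound on $Q_2$ follows from \eqref{tail} and the It\^o isometry. Next, $0\preceq H_s^-\preceq\Id/8$. Let $B'$ be an independent Brownian motion. By L\'evy's characterization,
\begin{align*}
8Q_1+\frac1\rho\int_0^{\rho^2}\left(\Id-64(H_s^-)^2\right)^{1/2}dB_s'
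\end{align*}
is a standard Gaussian vector. Its conditional mean given $B$ is $8Q_1$, and Jensen's inequality completes the proof.
\end{proof}

Let $\mathcal D$ be the compact convex set of symmetric matrices $D$ with $0\preceq D\preceq\Id$.

\begin{lem}\label{position}
Let $D\in\mathcal D$, and let $g$ be a proximal map with values in the range of $D$. Suppose that $D$ maximizes $D'\mapsto\tr[D'(\Id/32-H)]$ over $\mathcal D$. Then $H\preceq\Id/32$ and $\rank(\Id-D)\le32\kappa$.
\end{lem}

\begin{proof}
Expand the trace in an orthonormal eigenbasis of $H$. Maximality forces $Dv=v$ for each eigenvector $v$ with eigenvalue below $1/32$, and $Dv=0$ for each one with eigenvalue above $1/32$. If $Dv=0$, then $\ip vg$ vanishes identically, so $\ip v{Hv}=0$. Hence no eigenvalue exceeds $1/32$. At most $32\kappa$ eigenvalues equal $1/32$, and $\Id-D$ vanishes on all the other eigenvectors.
\end{proof}

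We use Brouwer's theorem in the following form. If $\mathcal Z$ is a compact convex subset of a Euclidean space and $\Psi$ is a continuous vector field on $\mathcal Z$, then there is $z\in\mathcal Z$ with
\begin{align}\label{brouwer}
\ip{\Psi(z)}{z'-z}\le0\qquad\mbox{for all }z'\in\mathcal Z.
\end{align}
Indeed, take a fixed point of the map that sends $z$ to the point of $\mathcal Z$ nearest to $z+\Psi(z)$.

\subsection{Proof of Theorem~\ref{main}(a)}

Fix finitely many pairs $(\eps_j,U_j)$, where $0<\eps_j\le1$ and $U_j$ is a prior on $K$. We first find $D\in\mathcal D$ such that
\begin{align}\label{goal}
\rank(\Id-D)\le Ck,\qquad\mmse(\eps_jDU_j)\le Ck\,\eps_j\sqrt{\log(e/\eps_j)}\quad\mbox{for all }j.
\end{align}
Put
\begin{align*}
p_j=\lceil\log_2(2/\eps_j)\rceil,\qquad\rho_j=(32p_j)^{-1/2},\qquad\delta_j=4\rho_j\eps_j<1.
\end{align*}

\medskip\noindent\textbf{Step 1: a fixed point.}
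For $D\in\mathcal D$, let $U_j'$ be a posterior draw of $U_j$ given $\eps_jDU_j+G$. Then $Z_j=\eps_jD(U_j'-U_j)$ is the vector of Lemma~\ref{tocoupling} for the prior $\eps_jDU_j$. Let $\nu_j$ be the law of $4\rho_jZ_j$. It is finitely supported in $\delta_jD(K-K)$. Define the smooth convex functions
\begin{align*}
\Lambda_j(x)=\log\int\exp\left(\ip xv-\|v\|^2/64\right)d\nu_j(v),\qquad h=\sum_ja_j\Lambda_j,
\end{align*}
where $a$ belongs to $\mathcal A=\{a:a_j\ge0,\ \sum_ja_j\delta_j\le1\}$. Let $x(\xi)$ minimize $h(x)+\|x-\xi\|^2/2$ over $x$, and put
\begin{align*}
g(\xi)=\xi-x(\xi)=\nabla h(x(\xi)),\qquad\ell_j=\E\Lambda_j(x(\xi)).
\end{align*}
The map $g$ is the gradient of the Moreau envelope of $h$, so it is proximal. Its values lie in the range of $D$.

The law of $(U_j,U_j')$ lives on a fixed finite set and depends continuously on $D$. Hence $h$ and $\nabla h$ are jointly continuous in $(D,a,x)$, and $\nabla h$ is uniformly bounded. It follows that the unique minimizer $x(\xi)$ is continuous in $(D,a)$. By dominated convergence, so are $H$ and $\ell=(\ell_j)$.

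Apply \eqref{brouwer} on $\mathcal D\times\mathcal A$ with $\Psi(D,a)=(\Id/32-H,\ell)$, and fix the resulting pair $(D,a)$. Lemma~\ref{position} gives
\begin{align}\label{fp1}
H\preceq\Id/32,\qquad\rank(\Id-D)\le32\kappa.
\end{align}
Moreover, $a$ maximizes $\ip{a'}\ell$ over $a'\in\mathcal A$, and $\ip a\ell=\E h(x(\xi))$. Comparing $a$ with the vertices of $\mathcal A$ gives
\begin{align}\label{fp2}
\E h(x(\xi))\ge0,\qquad\ell_j\le\delta_j\,\E h(x(\xi))\quad\mbox{for all }j.
\end{align}

\medskip\noindent\textbf{Step 2: the bound $\kappa\le Ck$.}
Write $x=x(\xi)$ and $g=g(\xi)$. Let $\nu_{j,x}$ have density $\exp(\ip xv-\|v\|^2/64-\Lambda_j(x))$ with respect to $\nu_j$. Its mean is $\nabla\Lambda_j(x)$, and
\begin{align*}
\ip x{\nabla\Lambda_j(x)}=\Lambda_j(x)+\KL(\nu_{j,x}\,\|\,\nu_j)+\frac1{64}\int\|v\|^2\,d\nu_{j,x}(v).
\end{align*}
Define
\begin{align*}
\mathsf I=\E\sum_ja_j\KL(\nu_{j,x}\,\|\,\nu_j),\qquad\mathsf V=\E\sum_ja_j\int\|v\|^2\,d\nu_{j,x}(v).
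\end{align*}
Since $\xi=g+x$ and $g=\sum_ja_j\nabla\Lambda_j(x)$, we obtain
\begin{align}\label{budget}
\kappa=\E\ip g\xi=\E\|g\|^2+\E h(x)+\mathsf I+\mathsf V/64.
\end{align}
By \eqref{fp2}, all four terms on the right are nonnegative. In particular,
\begin{align}\label{upper}
\ell_j\le\delta_j\kappa\qquad\mbox{for all }j.
\end{align}

Let $N=(N_j)$ be independent Poisson variables with means $a_j$, independent of $\xi$. Given $N$ and $\xi$, draw $N_j$ independent vectors from $\nu_{j,x}$ for each $j$. Let $S$ be the sum of all these vectors. The formulas for the mean and variance of a compound Poisson sum give $\E[S\mid\xi]=g$ and
\begin{align*}
\E\ip S\xi=\kappa,\qquad\E\|S\|^2=\E\|g\|^2+\mathsf V\le64\kappa.
\end{align*}
Compare the conditional law of the counts and the draws, given $\xi$, with the law obtained by drawing from $\nu_j$ instead. The second law does not depend on $\xi$, and the expected divergence between the two is $\mathsf I$. Hence $I(S,N;\xi)\le\mathsf I\le\kappa$.

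By convexity, $S\in\tau D(K-K)$, where $\tau=\sum_jN_j\delta_j$. We have $\E\tau^2=(\sum_ja_j\delta_j)^2+\sum_ja_j\delta_j^2\le2$. We may assume that $\kappa>0$. Lemma~\ref{torisk} with $A=64$, then \eqref{scale} and Lemma~\ref{contraction}, give
\begin{align*}
2^{-23}\kappa\le\E\mmse(S/128\mid N)\le\E(1+\tau^2)\,R(D(K-K))\le99k.
\end{align*}
Thus $\kappa\le Ck$, and \eqref{fp1} gives the rank bound in \eqref{goal}.

\medskip\noindent\textbf{Step 3: a lower bound on $\ell_j$.}
Fix $j$ and drop it from the notation. Let $r=\mmse(\eps DU)$. If $r<64\cdot2^{-p}\kappa$, then $r\le32\eps\kappa$, as required. Assume therefore that $r\ge64\cdot2^{-p}\kappa$.

Take the pair $(Z,G)$ from Lemma~\ref{tocoupling}. Construct a Brownian motion $B$ with $B_{\rho^2}=\rho G$ that is conditionally independent of $Z$ given $G$, and put $\xi=B_1$. Then $\xi=\rho G+\sqrt{1-\rho^2}\,G'$, where $G'$ is standard Gaussian and independent of $(Z,G)$. By the Gaussian logarithmic Sobolev inequality (Gross, 1975), this Ornstein--Uhlenbeck step multiplies the divergence from the standard Gaussian law by at most $\rho^2$. Applying this to the law of $G$ given $Z$, we get
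\begin{align*}
I(Z;\xi)\le\rho^2I(Z;G)\le\rho^2r.
\end{align*}
We also have $\E\ip Z\xi=\rho r$.

By \eqref{fp1}, Lemma~\ref{split} applies. It shows that $Q_1$ satisfies the hypothesis of \eqref{DV} with $b=1/8$. Also, $I(Z;Q_1)\le I(Z;B)=I(Z;G)\le r$. Using $\E Z=0$ and conditional independence,
\begin{align*}
\E\ip Z{g(\xi)}=\rho\,\E\ip Z{Q_1+Q_2}\le\frac\rho8\sqrt{2r\cdot2r}+\rho\sqrt{2r\cdot2^{1-p}\kappa}\le\frac{\rho r}2.
\end{align*}
Therefore $\E\ip Z{x(\xi)}\ge\rho r/2$. Now apply the Donsker--Varadhan formula to $\Lambda(x(\xi))$, with the conditional law of $4\rho Z$ given $\xi$, and take expectations:
\begin{align*}
\ell\ge4\rho\,\E\ip Z{x(\xi)}-\frac{16\rho^2}{64}\E\|Z\|^2-I(Z;\xi)\ge\left(2-\tfrac12-1\right)\rho^2r=\frac{\rho^2r}2.
\end{align*}
By \eqref{upper}, $\ell\le4\rho\eps\kappa$. Hence $r\le8\eps\kappa/\rho\le46\,\eps\kappa\sqrt p$. Since $p\le2\log(e/\eps)$, this proves \eqref{goal}.

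\medskip\noindent\textbf{Step 4: all priors at once.}
For each pair $(\eps,U)$, the matrices satisfying the two inequalities in \eqref{goal} form a closed subset of the compact set $\mathcal D$. We have shown that any finitely many of these subsets intersect. So one matrix $D$ belongs to all of them, and
\begin{align*}
R(\eps DK)\le Ck\,\eps\sqrt{\log(e/\eps)}\qquad\mbox{for all }0<\eps\le1.
\end{align*}
Let $E$ be the range of $\Id-D$. Then $PD=P$, and Lemma~\ref{contraction} gives $R(\eps PK)\le33R(\eps DK)$. \qed

\subsection{Proof of Proposition~\ref{cover}}

We first recall an argument of Haussler and Opper (1997). It shows that, for $b>0$,
\begin{align}\label{HO}
\Cp(L)\le b\quad\Longrightarrow\quad\log\mathcal N(L,\sqrt{32b})\le2b.
\end{align}
Let $U$ be uniform on $m$ points of $L$ whose distances exceed $\sqrt{32b}$. Let $Y=U+\xi$, and let $p_u$ be the density of $u+\xi$. The conditional entropy of $U$ given $Y$ is at most the cross entropy against probabilities proportional to $\sqrt{p_u(Y)}$. By Jensen's inequality,
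\begin{align*}
\log m-b\le\E\log\sum_u\sqrt{p_u(Y)/p_U(Y)}\le\log\left(1+(m-1)e^{-4b}\right).
\end{align*}
Thus $1/m\ge(e^{-b}-e^{-4b})/(1-e^{-4b})\ge\frac34e^{-b}$. If $m\ge2$, this forces $e^b\ge3/2$, so $m\le e^{2b}$ in every case. A maximal separated set is a cover, which proves \eqref{HO}.

By \eqref{immse} and Theorem~\ref{main}(a),
\begin{align*}
\Cp(\eps PK)\le\int_0^\eps\frac{R(sPK)}s\,ds\le Ck\,\eps\sqrt{\log(e/\eps)}.
\end{align*}
Given $t\ge1$, choose $\eps\in(0,1]$ with $t^2=\eps^{-1}\sqrt{\log(e/\eps)}$. Then $\eps\ge t^{-2}$. Applying \eqref{HO} to $\eps PK$ and rescaling gives
\begin{align*}
\log\mathcal N(PK,Ct\sqrt k)\le Ck\,\frac{\log(e/\eps)}{t^2}\le2Ck\,\frac{\log(et)}{t^2}.
\end{align*}
For the second claim, let $t^2$ be a sufficiently large universal multiple of $(k/s)\log(ek/s)$, and let $\mathcal T$ be the set of centers. \qed

\subsection{Localized Width Bounds}

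\begin{lem}\label{decomp}
Let $K$ be compact, convex and symmetric, with $W(K)\le k$ for some $k>0$. Then $K\subset E+\mathcal T+L$, where $E$ is a subspace, $\mathcal T$ is finite, $L$ is compact, convex and symmetric, and
\begin{align*}
\dim E+\log|\mathcal T|+w(L)+\sup_{v\in L}\|v\|^2\le Ck.
\end{align*}
Moreover, $W(TK)\le Ck$ for every contraction $T$.
\end{lem}

\begin{proof}
By \eqref{RW} and Proposition~\ref{cover} with $t=1$, we have a subspace $E$ of dimension $d\le Ck$ and a cover of $PK$ of radius $r=C\sqrt k$. Its set of centers $\mathcal T\subset PK$ satisfies $\log|\mathcal T|\le Ck$. Put $L'=\{\theta\in2K:\|P\theta\|\le r\}$ and $L=PL'$. Then $K\subset E+\mathcal T+L$, and it remains to bound $w(L)$.

The set $(\Id-P)L'$ is convex and symmetric, and has dimension at most $d$. By the usual volume argument, there is $\mathcal T'\subset L'$ with $|\mathcal T'|\le5^d$ such that $(\Id-P)L'\subset(\Id-P)(\mathcal T'+L'/2)$. Therefore
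\begin{align*}
L'\subset\mathcal T'+\tfrac12L'+\left(\tfrac52L'\cap E^\perp\right)\subset\mathcal T'+\tfrac12L'+5(K\cap r\B\cap E^\perp).
\end{align*}
Apply $P$ and take widths:
\begin{align*}
w(L)\le r\sqrt{2d\log5}+\tfrac12w(L)+5w(K\cap r\B).
\end{align*}
Since $2w(K\cap r\B)\le W(K)+r^2$, we conclude that $w(L)\le Ck$.

For the last claim, let $P'$ be the projection onto $(TE)^\perp$, and put $T'=P'T$. Each $\theta\in TK$ has $P'\theta=T'u+T'v$ with $u\in\mathcal T$ and $v\in L$. Hence
\begin{align*}
2\ip\xi\theta-\|\theta\|^2\le\|(\Id-P')\xi\|^2+\left(2\ip\xi{T'u}-\tfrac12\|T'u\|^2\right)+2\ip\xi{T'v}+r^2.
\end{align*}
The exponential of one quarter of the term in parentheses has mean one. So the maximum of this term over $u$ has mean at most $4\log|\mathcal T|$. By the Sudakov--Fernique inequality, $w(T'L)\le w(L)$. Thus $W(TK)\le d+4\log|\mathcal T|+2w(L)+r^2\le Ck$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
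For $D\in\mathcal D$, let $g$ be the metric projection onto $DK$. It is proximal and odd, its values lie in the range of $D$, and $H=\E[g(\xi)\xi^T]$ is continuous in $D$. By \eqref{brouwer} and Lemma~\ref{position}, we can choose $D$ so that $H\preceq\Id/32$ and $\rank(\Id-D)\le32\kappa$.

Let $h$ be the support function of $DK$, and put $x(\xi)=\xi-g(\xi)$. The projection satisfies $0\le h(x(\xi))=\ip{g(\xi)}\xi-\|g(\xi)\|^2$. Together with Lemma~\ref{decomp}, this gives
\begin{align*}
\E h(x(\xi))\le\kappa\le W(DK)\le Ck.
\end{align*}

Fix $\eps$, and apply Lemma~\ref{split} with $p=\lceil\log_2(2/\eps)\rceil$. Put $G=B_{\rho^2}/\rho$ and $\bar x=\E[x(B_1)\mid G]$. Then $G=\bar x/\rho+Q_1+Q_2$, and $\E h(\bar x)\le\kappa$ by Jensen's inequality. Define the convex function $\phi(z)=\sup_{\theta\in\eps DK}\{2\ip z\theta-\|\theta\|^2\}$. Assign $\|\theta\|^2/8$ to the term in $Q_1$ and $\|\theta\|^2/2$ to the term in $Q_2$. This gives
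\begin{align*}
\phi(G)\le\frac{2\eps}\rho h(\bar x)+\frac18\phi(8Q_1)+2\|Q_2\|^2.
\end{align*}
Taking expectations,
\begin{align*}
\tfrac78W(\eps DK)\le2\eps\kappa/\rho+2^{2-p}\kappa\le Ck\,\eps\sqrt{\log(e/\eps)}.
\end{align*}
Finally, let $E$ be the range of $\Id-D$. Since $PD=P$, Lemma~\ref{decomp} gives $W(\eps PK)\le CW(\eps DK)$.
\end{proof}

\subsection{Proof of Theorem~\ref{dictionary}}

We use the majorizing measure theorem in its convex hull form (Talagrand, 2005, Section~2.1). It states that a finite set $L_0\subset\R^n$ containing $0$ lies in the convex hull of $0$ and vectors $v_1,v_2,\ldots$ with
\begin{align}\label{tal}
\|v_i\|\sqrt{\log(i+1)}\le Cw(L_0).
\end{align}
Finitely many of these vectors suffice. A compact symmetric convex set $L$ lies in the convex hull of a finite subset of $2L$, so the same statement holds for $L$.

We work inside the column space of $\X$, which changes neither $R$ nor $W$. The functions $R(K_a)$ and $W(K_a)$ are continuous and nondecreasing in $a$. They vanish at $a=0$ and tend to $\rank\X$ as $a\to\infty$.

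\medskip\noindent\textbf{The blocks.}
For $l=0,1,\ldots,\lceil\log_2n\rceil$, we build two blocks, numbered $b=2l$ and $b=2l+1$. For both we put $k_b=2^l$.
\begin{itemize}
\item For $b=2l$, take the largest $a$ with $R(K_a)\le k_b$. Proposition~\ref{cover} gives $E_b$ and $\mathcal T_b$ such that every point of $K_a$ is within squared distance $Ck_b$ of $E_b+\mathcal T_b$.
\item For $b=2l+1$, take the largest $a$ with $W(K_a)\le k_b$. Lemma~\ref{decomp} gives $K_a\subset E_b+\mathcal T_b+L_b$. Let $v_{b,i}$ be the vectors in \eqref{tal} for $L_b$, so that $\|v_{b,i}\|^2\log(i+1)\le Ck_b^2$.
\end{itemize}
If the defining inequality holds for all $a$, then $\rank\X\le k_b$. In that case, let $E_b$ be the whole column space, and let $\mathcal T_b=L_b=\{0\}$. In all cases, $\dim E_b+\log|\mathcal T_b|\le Ck_b$.

\medskip\noindent\textbf{The order of the dictionary.}
Fill the odd positions block by block. Block $b$ contributes a basis of $E_b$ and the vectors $v_{b,i}$ with $i\le k_b$. Since $k_b$ grows geometrically, these lie among the first $Ck_b$ positions.

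Put the $i$th element of $\mathcal T_b$ at position $2^{b+1}(4i-3)$. For $i>k_b$, put $v_{b,i}$ at position $2^{b+1}(4i-1)$. These positions are even and distinct. Fill the gaps with zero vectors. The weight $\log(ej)$ of the position $j$ of an element of $\mathcal T_b$ is at most $Ck_b$. Since $2^b\le2k_b^2$, the weight of $v_{b,i}$ for $i>k_b$ is at most $C\log(i+1)$.

\medskip\noindent\textbf{The bounds.}
The subspaces $V_J$ are invariant under scaling, so we may take $\sigma=1$. Put $\theta=\X\beta\in K_a$.

For \eqref{M1}, take the first even $b$ with $R(K_a)\le k_b$. Then $k_b\le2R(K_a)+1$. Let $J$ consist of the basis of $E_b$ and the best element of $\mathcal T_b$. Both $\dist(\theta,V_J)^2$ and $F_*(J)$ are at most $Ck_b$.

For \eqref{M2}, take the first odd $b$ with $W(K_a)\le k_b$. Then $k:=k_b\le2W(K_a)+1$. Write
\begin{align*}
\theta=\theta_0+u+\sum_i\alpha_iv_{b,i},\qquad\theta_0\in E_b,\quad u\in\mathcal T_b,\quad\alpha_i>0,\quad\sum_i\alpha_i\le1,
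\end{align*}
omitting terms with zero coefficient. We now apply Maurey's sampling argument with unequal probabilities. Put $q_i=1$ for $i\le k$, and $q_i=\min\{1,\alpha_ik/\log(i+1)\}$ for $i>k$. Keep the terms of the sum independently with probabilities $q_i$, and divide each kept term by $q_i$. The resulting vector $\widetilde\theta$ has mean $\theta$, so
\begin{align*}
\E\|f-\widetilde\theta\|^2\le\|f-\theta\|^2+\sum_{i:\,q_i<1}\frac{\alpha_i^2\|v_{b,i}\|^2}{q_i}\le\|f-\theta\|^2+Ck.
\end{align*}
Let $J$ consist of the basis of $E_b$, the vector $u$, and the kept vectors. Then $\widetilde\theta\in V_J$, and
\begin{align*}
\E F_*(J)\le Ck+C\sum_{i>k}q_i\log(i+1)\le Ck.
\end{align*}
Some realization of $J$ therefore satisfies \eqref{M2}.

Finally, \eqref{O2} follows from \eqref{LBF} and \eqref{M2} with $f=\mu$. Inequality \eqref{O1} follows from \eqref{LBF}, \eqref{M1} and $\dist(\mu,V_J)^2\le2\|\mu-\theta\|^2+2\dist(\theta,V_J)^2$. \qed

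\subsection{Lower Bounds}

\begin{proof}[Proof of Proposition~\ref{sharp}]
Let $K=\{\theta\in\R^n:\|\theta\|_1\le\eta n\}$. For any $\lambda>0$,
\begin{align*}
2\ip\xi\theta-\|\theta\|^2\le2\lambda\|\theta\|_1+\sum_i(|\xi_i|-\lambda)_+^2.
\end{align*}
Choose $\lambda$ large and then $\eta\in(0,1)$ small, depending only on $A$, so that $W(K)\le n/(2A)$ for all $n$. Take $n=200sb$, with integers $s\ge1$ and $b\ge2$.

Suppose that $\dim E\le AW(K)$. Then $\tr P\ge n/2$, so at least $n/3$ indices have $P_{ii}\ge1/4$. Each row of $P$ has norm at most one, so it has at most $64$ entries exceeding $1/8$. A greedy choice gives at least $n/195\ge sb$ of these indices with $P_{ij}\le1/8$ for all distinct $i,j$ among them. The corresponding columns of $P$ are at mutual distance at least $1/2$.

Form $s$ disjoint groups of $b$ such columns. In each group, select the column whose inner product with $\xi$ is largest. Let $S$ be $\sqrt{\log b}$ times the sum of the selected columns. Sudakov's inequality gives $\E\ip S\xi\ge cs\log b$. Since $P$ is a contraction, $\|S\|^2\le s\log b$. Since $S$ takes at most $b^s$ values, $I(S;\xi)\le s\log b$. Moreover, $S\in\eps PK$ for
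\begin{align*}
\eps=\frac{s\sqrt{\log b}}{\eta n}=\frac{\sqrt{\log b}}{200\eta b},
\end{align*}
which tends to zero as $b\to\infty$. Lemma~\ref{torisk}, with $N$ constant, gives $R(\eps PK)\ge cs\log b$. On the other hand, for large $b$,
\begin{align*}
W(K)\,\eps\sqrt{\log(e/\eps)}\le n\eps\sqrt{\log(e/\eps)}\le C\eta^{-1}s\log b.
\end{align*}
This proves the displayed bound. By \eqref{RW}, it implies that both parts of Theorem~\ref{main} are sharp.

For the entropy bound, \eqref{LB} gives $R(L)\le r^2+1+4\log\mathcal N(L,r)$ for every $L$ and $r$. Suppose that $\log(et)$ could be replaced by $o(\log t)$. Take $t^2=\gamma\eps^{-1}\sqrt{\log(e/\eps)}$, with $\gamma>0$ fixed. In our example, we would get
\begin{align*}
R(\eps PK)\le1+(C\gamma+o(1))\,W(K)\,\eps\sqrt{\log(e/\eps)}.
\end{align*}
For small $\gamma$ and large $b$, this contradicts $R(\eps PK)\ge cs\log b$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{converse}]
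The first bound follows from \eqref{LBF}, because the maximal risk of $\widehat\mu_F$ over $K_a$ is at least $R(K_a)$. The expression in brackets in the second bound equals
\begin{align*}
\sup_{\theta\in K_a}\left\{2\ip f\theta-\|\theta\|^2\right\}-\max_J\left\{\|\Pi_Jf\|^2-9F(J)\right\}.
\end{align*}
Take $f=s\xi$ with $s=\sqrt3/2$. Since $sK_a\subset K_a$, the first term has mean at least $\frac34W(K_a)$. Since $\dim V_J\le F(J)$,
\begin{align*}
\E\exp\left(\tfrac13\left\{\|\Pi_Jf\|^2-9F(J)\right\}\right)=2^{(\dim V_J)/2}e^{-3F(J)}\le e^{-2F(J)}.
\end{align*}
By admissibility and Jensen's inequality, the maximum over $J$ has mean at most $3\log2<3$.
\end{proof}

\end{document}
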